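# Dimension-Free Contraction of the Double-Layer Operator and Fredholm Neural Operators on Convex Domains

Claude

*Autonomous unpublished manuscript*

## Abstract

Potential Fredholm Neural Networks solve elliptic PDEs by unrolling a Krasnosel'skii–Mann iteration for the double-layer equation, whose integral operator $P$ is only non-expansive. We prove that, on every bounded convex domain, two layers of this iteration form a strict contraction in the maximum norm, with a gap that does not deteriorate with the dimension. We determine the gap, and the norm of $(I+P)^{-1}$, up to universal constants in terms of one solid angle $\tau$. This angle is at least a quarter of the ratio of width to diameter, and it is bounded below by an absolute constant for balls, cubes and regular simplices. The contraction holds for all parameter values of a natural class of learnable kernels and non-linearities. The proof counts the supporting hyperplanes that a Brownian path first reaches at a point of the body. As an application, we solve linear and monotone semi-linear elliptic PDEs with Fredholm networks that never evaluate the singular kernel and whose number of nodes is independent of the dimension.

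## 1 Introduction

Fredholm Neural Networks turn a fixed point iteration for an integral equation into a network with prescribed weights. Georgiou, Siettos and Yannacopoulos applied them to elliptic PDEs through the double-layer potential [2], and extended them to operator learning with the Fredholm Integral Neural Operators (FREDINOs) of [1]. Their contraction theorems start from an operator that is already a strict contraction. The double-layer operator of the Laplacian has norm one, so those theorems do not cover it. They leave higher-dimensional PDEs open and name two obstacles: the curse of dimensionality, and a kernel singularity that grows with the dimension [1, Section 6].

The convergence question goes back to C. Neumann [3], whose method for convex domains rests on a contraction modulo constants; see [4]. Quantitative versions are known in the plane. The constant of Delyon and Delyon [5] is cubic in the ratio of squared diameter to area, and further planar estimates appear in [6, 7]. Convergence in $L^2$ on convex domains is proved in [8], and contraction in the energy norm in [9], with constants that depend on the domain. Contraction modulo constants cannot be uniform in the dimension $d$: on the cube it needs of order $2^d$ steps (Example 5.2). High-dimensional network approximations of Dirichlet problems have instead used the walk on spheres, which gives sizes polynomial in $d$ for regular data [11, 12].

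Here, we show that the averaged iteration used in [1, 2] has no such dependence on the dimension. Let $P$ be the double-layer operator, normalized by $P1=1$, and let $T=\frac12(I-P)$. For every bounded convex domain, of minimal width $w$ and diameter $D$, we prove
$$
1-\|T^2\|\;\asymp\;\frac1{\|(I+P)^{-1}\|}\;\asymp\;\tau\;\ge\;\frac{w}{4D},
$$
in the maximum norm and with universal constants. No smoothness is assumed. We know of no earlier estimate of this kind that is uniform in $d$.

Several ingredients are classical. The double-layer kernel is a Brownian first-passage density through a tangent hyperplane, as in the tangent approximation [15, 16]. The overlap of consecutive powers of a Markov kernel is the quantity behind zero–two laws [17]. The geometry in our lower bound, short chords over a wide shadow, was used in [10] to produce negative eigenvalues in three dimensions. Our networks use the walk on boundary [13, 14] and multilevel Picard iteration [18]. The main new step is Proposition 3.1, which bounds the overlap from below by the probability that a Brownian path has no "record".

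Section 2 gives the background and defines $\tau$. Section 3 proves the contraction theorem and applies it to learned operators. Section 4 treats elliptic PDEs, Section 5 gives examples, and Section 6 concludes.

## 2 Mathematical formulation and background

Throughout, $\Omega\subset\mathbb R^d$, $d\ge2$, is non-empty, bounded, open and convex. It has boundary $\Gamma$, surface measure $\sigma$, diameter $D$ and minimal width $w$. We write $\mathcal X$ for the bounded Borel functions on $\Gamma$, and $\|\cdot\|$ for the supremum norm and the induced operator norm. The vector $Z$ is a standard Gaussian in $\mathbb R^d$.

### 2.1 The non-expansive boundary integral operator

For $z\in\mathbb R^d$, let
$$
a(z)=\mathbb P\big((z+\mathbb RZ)\cap\Omega=\emptyset\big)
$$
be the fraction of lines through $z$ that miss $\Omega$. For unit vectors $\mu_1,\mu_2$, the numbers $Z\cdot\mu_1$ and $Z\cdot\mu_2$ have opposite signs with probability $\angle(\mu_1,\mu_2)/\pi$. Hence
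$$
\Omega\subset\{y:(y-z)\cdot\mu_i<0,\ i=1,2\}\quad\Longrightarrow\quad a(z)\ge\angle(\mu_1,\mu_2)/\pi. \tag{1}
$$

**Definition 2.1 (Chord map and double-layer operator).** Let $v\neq0$. For $z\in\Omega$, let $Y(z,v)$ be the point where the ray $z+\mathbb R_+v$ meets $\Gamma$. For $x\in\Gamma$, let $Y(x,v)$ be the other endpoint of the chord $(x+\mathbb Rv)\cap\Omega$, and put $Y(x,v)=x$ if this chord is empty. For $\beta\in\mathcal X$, set
$$
Q\beta(z)=\mathbb E\,\beta(Y(z,Z)),\quad z\in\Omega,\qquad P\beta(x)=\mathbb E\,\beta(Y(x,Z)),\quad x\in\Gamma .
$$

These are the classical objects. With $n_y$ the outer unit normal, put
$$
k(z,y)=\frac{2\,(y-z)\cdot n_y}{|S^{d-1}|\,|y-z|^d},\qquad R(z,dy)=\max\{k(z,y),0\}\,d\sigma_y .
$$
By the solid angle formula, $\frac12R(z,\cdot)$ is the law of the point where $z+\mathbb R_+Z$ leaves $\Omega$, restricted to the event that this ray meets $\Omega$. Thus $Q\beta$ is the double-layer potential, and
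$$
R(z,\Gamma)=1-a(z)\quad(z\notin\Omega),\qquad P(x,\cdot)=a(x)\delta_x+R(x,\cdot)\quad(x\in\Gamma). \tag{2}
$$

The value $Q\beta(z)$ is the mean of $\beta$ over both ends of a random chord through $z$. As $z\to x\in\Gamma$, the chord in direction $v$ converges to $[x,Y(x,v)]$, unless $v$ or $-v$ lies on the boundary of the tangent cone at $x$. These exceptional directions form a null set. For continuous $\beta$ we obtain the jump relation
$$
\lim_{\Omega\ni z\to x}Q\beta(z)=\tfrac12(\beta+P\beta)(x),\qquad x\in\Gamma. \tag{3}
$$
The Dirichlet problem with data $g$ therefore leads to the Boundary Integral Equation $\beta=2g-P\beta$. Its operator is non-expansive, but it is not a contraction, since $P1=1$.

**Definition 2.2 (Fredholm layer).** A Borel function $G:\Gamma\times\Gamma\times\mathbb R\to\mathbb R$ is *admissible* if $G(\cdot,\cdot,0)$ is bounded and each $G(x,y,\cdot)$ is non-decreasing and $1$-Lipschitz. For $g\in\mathcal X$, consider
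$$
\beta(x)=2g(x)-\int_\Gamma G(x,y,\beta(y))\,P(x,dy). \tag{4}
$$
The *Fredholm layer* of (4) is its Krasnosel'skii–Mann map with parameter $\frac12$:
$$
\mathcal A\beta(x)=g(x)+\tfrac12\beta(x)-\tfrac12\int_\Gamma G(x,y,\beta(y))\,P(x,dy).
$$
For $G(x,y,s)=s$ this is $\mathcal A\beta=g+T\beta$, where $T=\frac12(I-P)$.

### 2.2 The angular thickness of a convex domain

**Definition 2.3 (Angular thickness).** Let $x\in\Gamma$, let $\nu$ be the outer unit normal of a supporting hyperplane at $x$, and let $h=|Y(x,\nu)-x|$ be the length of the normal chord. Set
$$
\tau=\tau(\Omega)=\inf_{x,\nu}\ a(x+h\nu).
$$

In words, we step away from $\Omega$ by its local thickness and measure the fraction of lines that miss it. This fraction is small only where $\Omega$ resembles a wide, thin plate.

For a fixed pair $(x,\nu)$ we use the following notation. Translate so that $x=0$, and hence $\Omega\subset\{y\cdot\nu<0\}$. Let $A$ be the orthogonal projection of $\Omega$ onto $\nu^\perp$, and put
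$$
b(t)=a(t\nu),\qquad Z=Z'+\xi\nu\ \ (Z'\perp\nu),\qquad V=Z'/|\xi|,\qquad \chi(u)=\mathbb P(|\xi|\le u).
$$
The line with direction $V-\nu$ is uniformly distributed. The vector $V$ is a standard Cauchy vector, with characteristic function $e^{-|\cdot|}$. Since $\chi$ is concave, $\chi(Lu)\le L\chi(u)$ for $L\ge1$.

**Proposition 2.4 (Solid angle estimates).** If $h=0$, then $b(h)=a(x)\ge\frac12$. If $h>0$, then:

1. $b$ is non-decreasing and continuous on $[0,\infty)$, and $b(Lt)\le Lb(t)$ for $L\ge1$.
2. For $s>0$, $\ \mathbb P\big(a(sZ)\ge\frac12b(s/2)\big)\ge\frac12\mathbb P(\xi\ge\frac12)$.
3. For $s>0$ and $0<H\le h$, $\ 1-2\mathbb P(sZ\in\Omega)\le b(H)+\mathbb P(s|\xi|\ge H/2)$.
4. $\mathbb P(hV\notin A)\le b(h)$.

*Proof.* If $h=0$, the line $\mathbb R\nu$ misses $\Omega$, so some hyperplane containing it misses $\Omega$. Now (1) applies with two orthogonal normals.

Let $h>0$. We use repeatedly that $z+\mathbb Rv$ meets $\Omega$ exactly when $z$ lies in the open convex set $\Omega+\mathbb Rv$.

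**1.** The set $\{t:t\nu\in\Omega+\mathbb Rv\}$ is an open interval containing $-h/2$. So $b$ is non-decreasing and right-continuous on $[0,\infty)$.

For $t>0$, the directions from $t\nu$ to points of $\Omega$ form an open convex cone containing $-\nu$. Given $v'\perp\nu$, the numbers $\zeta>0$ for which $t\nu+\mathbb R(v'-\zeta\nu)$ meets $\Omega$ therefore form an interval $(f_t(v'),\infty)$, and $b(t)=\mathbb E\chi(f_t(Z'))$. If $y=t\nu+r(v'-\zeta\nu)\in\Omega$, then $r\zeta>t$, and
$$
y=Lt\nu+r(v'-\zeta'\nu),\qquad \zeta'=\zeta+(L-1)t/r\le L\zeta .
$$
Thus $f_{Lt}\le Lf_t$, which gives $b(Lt)\le Lb(t)$. This also gives left-continuity.

**2.** By convexity of $\Omega+\mathbb Rv$, we have $a(\frac{z_1+z_2}2)\le a(z_1)+a(z_2)$. On the event $\{\xi\ge\frac12\}$ it follows that
$$
b(s/2)\le b(s\xi)\le a(s\xi\nu+sZ')+a(s\xi\nu-sZ').
$$
One of the last two terms is at least $\frac12b(s/2)$, and they have the same law given $\xi$.

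**3.** Put $v=s(Z'-|\xi|\nu)$, so that $\mathbb P(v\in\Omega)=2\mathbb P(sZ\in\Omega)$. Suppose that $s|\xi|<H/2$ and that $H\nu+rv\in\Omega$ for some $r$. Then $rs|\xi|>H$, so $r>2$. Since $-H\nu\in\overline\Omega$, the midpoint $rv/2$ lies in $\Omega$. Since $0\in\overline\Omega$, so does $v$. The two suppositions fail with probabilities $\mathbb P(s|\xi|\ge H/2)$ and $b(H)$.

**4.** If $h\nu+r(V-\nu)\in\Omega$, then $r>h$ and $rV\in A$. As $0\in A$, this gives $hV\in A$. ∎

## 3 Fredholm layers as contractions in arbitrary dimensions

We have $4T^2=(I+P^2)-2P$. Cancellation in this expression is measured by the common mass
$$
\alpha(x)=\Big(P(x,\cdot)\wedge\big(\delta_x+P^2(x,\cdot)\big)\Big)(\Gamma).
$$
By (2), $\alpha(x)\ge a(x)$. The next result gives information also at smooth points, where $a(x)=0$.

**Proposition 3.1 (Overlap of one and two steps).** For all $x\in\Gamma$ and $s,\epsilon>0$,
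$$
\alpha(x)\ge\epsilon\Big[\mathbb P\big(a(x+sZ)\ge\epsilon\big)-\big(1-2\mathbb P(x+sZ\in\Omega)\big)\Big]. \tag{5}
$$

*Proof.* In Steps 1–3, $\Omega=\bigcap_i\Pi_i$ is a polytope, with open half-spaces $\Pi_i$ and facets $\Gamma_i\subset\partial\Pi_i$.

**Step 1: records.** Let $B$ be a standard Brownian motion in $\mathbb R^d$, started at an arbitrary point $z$, with transition density $p_t$. It is neither stopped nor reflected at $\Gamma$. For each $i$ with $z\in\Pi_i$, let $t_i$ be the first time that $B$ hits the hyperplane $\partial\Pi_i$. Call such an index $i$ a *record*, with time $t_i$ and location $B_{t_i}$, if $B_{t_i}\in\Gamma_i$.

By the one-dimensional first-passage law, $(t_i,B_{t_i})$ has density
$$
\frac{\operatorname{dist}(z,\partial\Pi_i)}{t}\,p_t(y-z),\qquad (t,y)\in(0,\infty)\times\partial\Pi_i. \tag{6}
$$
In particular, $B_{t_i}$ almost surely lies on no other facet hyperplane, so the times $t_i$ are distinct. For $y\in\Gamma_i$, the integral of (6) over $t$ is $k(z,y)$. Moreover, $k(z,\cdot)>0$ on $\Gamma_i$ exactly when $z\in\Pi_i$. Hence, for Borel sets $E\subset\Gamma$,
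$$
\mathbb E_z\,\#\{\text{records located in }E\}=R(z,E). \tag{7}
$$

Records have a hereditary property. If $j$ is a record and $t<t_j$, then $B_t\in\Pi_j$. So $j$ is also a record of the path restarted at time $t$, with the same location.

**Step 2: later records are common mass.** Start $B$ at $x$, and let $\mathcal N$ be the number of records. By (2) and (7), $\mathbb E\mathcal N=1-a(x)$. Let $m(E)$ be the expected number of records located in $E$, not counting the earliest record of the path. Clearly $m\le R(x,\cdot)$.

Every record counted by $m$ is preceded by another record. The hereditary property and the strong Markov property give
$$
m(E)\le\mathbb E\sum_i\mathbf 1_{\{i\text{ is a record}\}}R(B_{t_i},E)=\int_\Gamma R(x,dy)R(y,E)\le P^2(x,E).
$$
Thus $a(x)\delta_x+m$ lies below both $P(x,\cdot)$ and $\delta_x+P^2(x,\cdot)$. Since $m(\Gamma)=\mathbb E\mathcal N-\mathbb P(\mathcal N\ge1)$, we obtain
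$$
\alpha(x)\ge a(x)+\mathbb E\mathcal N-\mathbb P(\mathcal N\ge1)=\mathbb P(\mathcal N=0). \tag{8}
$$

**Step 3: paths without records.** Let $\mathcal N_t$ count the records up to time $t$. By (6), the divergence theorem and the heat equation,
$$
\frac{d}{dt}\mathbb E\mathcal N_t=\int_\Gamma\frac{(y-x)\cdot n_y}{t}\,p_t(y-x)\,d\sigma_y=-\int_\Omega\Delta p_t(y-x)\,dy=-2\frac d{dt}\mathbb P(B_t\in\Omega).
$$
As $x\in\Gamma$, we have $\mathbb P(B_t\in\Omega)\le\frac12$ for all $t>0$. Integration gives $\mathbb E\mathcal N_t\le1-2\mathbb P(B_t\in\Omega)$.

Condition on the path up to time $t$. If $B_t\notin\Omega$, the expected number of later records is at most $R(B_t,\Gamma)=1-a(B_t)$. There is therefore no later record with conditional probability at least $a(B_t)$. This also holds if $B_t\in\Omega$, since then $a(B_t)=0$. Consequently,
$$
\mathbb P(\mathcal N=0)\ge\mathbb E\big[\mathbf 1_{\{\mathcal N_t=0\}}\,a(B_t)\big]\ge\epsilon\big[\mathbb P(a(B_t)\ge\epsilon)-\mathbb E\mathcal N_t\big].
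$$
With $t=s^2$ and (8), this proves (5) for polytopes.

**Step 4: general domains.** Let $\Omega_n$ be the interior of the convex hull of $x$ and the first $n$ points of a dense sequence in $\Omega$. For large $n$ these are polytopes with $x\in\partial\Omega_n$, and $\Omega_n\uparrow\Omega$. Denote their quantities by $a_n,Y_n,P_n,\alpha_n$. We have $a_n\ge a$ and $\mathbb P(x+sZ\in\Omega_n)\to\mathbb P(x+sZ\in\Omega)$. So it suffices to prove $\alpha(x)\ge\limsup_n\alpha_n(x)$.

Suppose that $y_n\in\partial\Omega_n$, $y_n\to y\in\Gamma$, and that $y+\mathbb Rv$ meets $\Omega$. If $y+rv\in\Omega$, then $y_n+rv\in\Omega_n$ for large $n$. If $y+rv\notin\overline\Omega$, then $y_n+rv\notin\Omega_n$ for large $n$. Hence the chords converge, and
$$
Y_n(y_n,v)\to Y(y,v). \tag{9}
$$
A line through $x$ that misses $\Omega$ also misses $\Omega_n$. Together with (9), this gives $Y_n(x,v)\to Y(x,v)$ for every $v$.

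Let $Z_1,Z_2$ be independent copies of $Z$, and put $y=Y(x,Z_1)$ and $y_n=Y_n(x,Z_1)$. If $y=x$, then $y_n=x$, and the second steps converge by the previous paragraph. On $\{y\ne x\}$, the point $y$ almost surely has a unique supporting hyperplane. Indeed, the gauge of $\Omega-x$ is finite and convex on the open tangent cone, hence differentiable almost everywhere, and each supporting hyperplane at $y$ gives a subgradient at $y-x$. At such a point, $y+\mathbb RZ_2$ meets $\Omega$ almost surely, and (9) applies.

It follows that $P_n(x,\cdot)\to P(x,\cdot)$ and $P_n^2(x,\cdot)\to P^2(x,\cdot)$ weakly. Finally,
$$
2\alpha(x)=3-\|\delta_x+P^2(x,\cdot)-P(x,\cdot)\|_{TV},
$$
where $\|\mu\|_{TV}=|\mu|(\mathbb R^d)$. This norm is weakly lower semicontinuous, which completes the proof. ∎

We can now prove the main result. The constants have not been optimized.

**Theorem 3.2 (Sharp dimension-free contraction).** Let $\Omega\subset\mathbb R^d$, $d\ge2$, be any bounded convex domain, and let $c_0=1/20000$. Then:

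1. The angular thickness satisfies $\tau\ge w/(4D)$.
2. For every admissible $G$, the layer $\mathcal A$ is non-expansive on $\mathcal X$, and
$$
\|\mathcal A^2\beta-\mathcal A^2\beta'\|\le(1-c_0\tau)\|\beta-\beta'\|,\qquad\beta,\beta'\in\mathcal X .
$$
In particular, (4) has a unique solution in $\mathcal X$.
3. The operator $I+P$ is invertible on $\mathcal X$, and for every $M\ge1$,
$$
1-64M\tau\le\|T^M\|\le(1-c_0\tau)^{\lfloor M/2\rfloor},\qquad \frac1{512\,\tau}\le\|(I+P)^{-1}\|\le\frac1{c_0\tau}.
$$

*Proof.* We use the notation of Section 2.2.

**1.** Fix $(x,\nu)$. If $h=0$, then $b(h)\ge\frac12$, so let $h>0$. The length $\ell(y')$ of the chord of $\overline\Omega$ parallel to $\nu$ over $y'\in\overline A$ is a concave function, with $\ell(0)=h$. The support function of $\overline\Omega-\overline\Omega$ is at least $w$, so this body contains $w\nu$. Hence $\ell(p)\ge w$ for some $p\in\overline A$.

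Choose $y_0\in\partial A$ with $0\in[p,y_0]$. Concavity gives
$$
h\ge\frac{|y_0|}{|y_0-p|}\,w\ge\frac{|y_0|\,w}{D}.
$$
A supporting hyperplane of $A$ at $y_0$ gives a unit vector $e$ with $A\subset\{y'\cdot e<hD/w\}$. By Proposition 2.4(4),
$$
b(h)\ge\mathbb P(V\cdot e\ge D/w)=\frac1\pi\arctan\frac wD\ge\frac w{4D}.
$$

**2.** We first show that
$$
\alpha(x)\ge\tau/5000\qquad\text{for all }x\in\Gamma. \tag{10}
$$
Choose a normal $\nu$ at $x$. If $h=0$ or $a(x)\ge\frac1{25}$, then (10) follows from $\alpha(x)\ge a(x)$. Otherwise, Proposition 2.4(1) provides $H\in(0,h]$ with
$$
b(H)=\min\{b(h),\tfrac1{25}\}\ge\tau/25 .
$$
Take $s=H/5$ and $\epsilon=b(H)/20$. Since $b(H)\le10\,b(s/2)$, we have $\epsilon\le\frac12b(s/2)$. Inserting Proposition 2.4(2) and (3) into (5) gives
$$
\alpha(x)\ge\epsilon\Big[\tfrac12\mathbb P(\xi\ge\tfrac12)-\tfrac1{25}-\mathbb P(|\xi|\ge\tfrac52)\Big]\ge\epsilon\,(0.154-0.04-0.013)\ge\frac{b(H)}{200}.
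$$
This proves (10).

Now let $\beta,\beta'\in\mathcal X$. The difference quotients of $G$ in its last variable lie in $[0,1]$. So
$$
\mathcal A\beta-\mathcal A\beta'=\tfrac12(I-P_1)(\beta-\beta')
$$
for a kernel $P_1$ with $0\le P_1\le P$. In particular, $\mathcal A$ is non-expansive. Repeating the argument gives a second kernel $0\le P_2\le P$ with
$$
\mathcal A^2\beta-\mathcal A^2\beta'=\tfrac14\big[(I+P_2P_1)-(P_1+P_2)\big](\beta-\beta').
$$
At $x$, the bracket is a difference of two non-negative measures. They are dominated by $\mu_+=\delta_x+P^2(x,\cdot)$ and $\mu_-=2P(x,\cdot)$, respectively. The total variation of the difference is therefore at most
$$
(\mu_+\vee\mu_-)(\Gamma)=4-(\mu_+\wedge\mu_-)(\Gamma)\le4-\alpha(x).
$$
With (10), this is the contraction estimate. The unique fixed point of $\mathcal A^2$ is then the unique fixed point of $\mathcal A$.

**3.** The upper bound on $\|T^M\|$ follows from part 2. The upper bound on the inverse follows from $(I+P)^{-1}=\frac12\sum_{m\ge0}T^m$.

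The lower bounds are trivial if $\tau\ge\frac12$. Otherwise, fix $(x,\nu)$ with $\eta:=b(h)<\frac12$. Then $h>0$, and we scale so that $h=1$. We show that the Markov chain with kernel $P$ alternates between two sheets of $\Gamma$ for about $1/\eta$ steps.

*The two sheets.* Write points as $y=y'-t\nu$, so that
$$
\Omega=\{y'\in A,\ \phi_-(y')<t<\phi_+(y')\},
$$
with $\phi_-\ge0$ convex, $\phi_+$ concave, $\phi_-(0)=0$ and $\phi_+(0)=1$. The set $K=A\cap(-A)$ is the open unit ball of a norm $|\cdot|_K$. Since $\phi_+(y')+\phi_+(-y')\le2$, we have $0\le\phi_-<\phi_+\le2$ on $K$. By convexity and concavity,
$$
|\phi_\pm(y'+u)-\phi_\pm(y')|\le4|u|_K\qquad\text{if }|y'|_K\le\tfrac12,\ |u|_K<\tfrac12. \tag{11}
$$
Proposition 2.4(4) and symmetry give $\mathbb P(|V|_K\ge1)\le2\eta$. Hence
$$
\mathbb P(|V|_K\ge r)=\mathbb E\chi(|Z'|_K/r)\le2\eta/r,\qquad0<r\le1. \tag{12}
$$

*One step.* Let $V_1,V_2,\dots$ be independent copies of $V$, and set $X_0=x$ and $X_j=Y(X_{j-1},V_j-\nu)$. Write $X_j'$ for the projection of $X_j$ onto $\nu^\perp$. Let $J$ be the first $j\ge1$ with $|V_j|_K\ge\frac14$ or $|X_j'|_K>\frac12$.

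Suppose that $X_{j-1}$ lies on the graph of $\phi_-$, that $|X'_{j-1}|_K\le\frac12$, and that $|V_j|_K<\frac14$. Parametrize the line of the next step by its height $t\in[0,2]$. This part of the line lies over $K$. Along it, $t-\phi_-$ is concave, vanishes at $X_{j-1}$ and is positive at $t=2$, so it is positive in between. The function $\phi_+-t$ is positive at $X_{j-1}$ and non-positive at $t=2$. Thus $X_j$ lies on the graph of $\phi_+$ over $K$. The same argument, with $t=0$ in place of $t=2$, leads from the graph of $\phi_+$ to that of $\phi_-$.

The chain therefore alternates between the sheets at all steps $j\le J$ with $|V_j|_K<\frac14$. Define
$$
c_j=(-1)^{j-1}(\phi_+-\phi_-)(X'_{j-1})\quad(j\le J),\qquad c_j=0\quad(j>J).
$$
Then $|c_j|\le2$, and $c_j$ depends only on $V_1,\dots,V_{j-1}$. At an alternating step, $X_j'-X'_{j-1}=\Delta_jV_j$, where $\Delta_j\in[-2,2]$ is the change in height. By (11), $|\Delta_j-c_j|\le8|V_j|_K$.

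*Many steps.* Put
$$
W=\sum_{j\le m}c_jV_j,\qquad\Sigma=\sum_{j\le m}\min\{|V_j|_K,\tfrac14\}^2 .
$$
If $J\le m$, then either $|V_J|_K\ge\frac14$, or $\frac12<|X_J'|_K\le|W|_K+8\Sigma$. In both cases, $\Sigma>\frac1{32}$ or $|W|_K>\frac14$.

By (12), $\mathbb E\Sigma\le m\int_0^{1/4}2r\cdot(2\eta/r)\,dr=m\eta$. So $\mathbb P(\Sigma>\frac1{32})\le32m\eta$.

To treat $W$, take further independent copies $V_j^*$, and let $W^*=\sum_{j\le m}(2-|c_j|)V_j^*$. Given the past, $c_jV_j\pm(2-|c_j|)V_j^*$ has the law of $2V$, by stability of the Cauchy law. Hence each of $W\pm W^*$ has the law of $2mV$, and (12) gives
$$
\mathbb P(|W|_K>\tfrac14)\le2\,\mathbb P(2m|V|_K>\tfrac14)\le32m\eta .
$$
Altogether, $\mathbb P(J\le m)\le64m\eta$.

*Conclusion.* Let $\varsigma$ equal $1$ on the graph of $\phi_-$ over $K$, $-1$ on the graph of $\phi_+$ over $K$, and $0$ elsewhere. We have shown that
$$
(-P)^m\varsigma(x)\ge1-128m\eta .
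$$
The binomial formula gives $T^M\varsigma(x)\ge1-64M\eta$. Next, let $m=\lceil1/(128\eta)\rceil$ and $\beta=\sum_{j<m}(-P)^j\varsigma$. Then $\|(I+P)\beta\|\le2$, while $\beta(x)\ge m-64m(m-1)\eta\ge m/2$. So $\|(I+P)^{-1}\|\ge1/(512\eta)$. Taking the infimum of $\eta$ over $(x,\nu)$ completes the proof. ∎

### 3.1 FREDINOs that are contractive by construction

Take $G(x,y,s)=q_\theta(x,y)\,G_\vartheta(s)$. Here $q_\theta$ is any network with values in $[0,1]$, and $G_\vartheta$ is any non-decreasing $1$-Lipschitz network, for instance a convex combination of shifted ReLUs. This $G$ is admissible. Thus two layers contract with constant $1-c_0\tau$ for every value of $(\theta,\vartheta)$, and in particular at every stage of training. Model errors are controlled by the same constant.

**Corollary 3.3 (Stability of learned operators).** Let $\beta$ and $\tilde\beta$ solve (4) with the same $g$ and with admissible $G$ and $\tilde G$. If $|G-\tilde G|\le\epsilon$ on $\Gamma\times\Gamma\times[-\|\beta\|,\|\beta\|]$, then $\|\beta-\tilde\beta\|\le\epsilon/(c_0\tau)$.

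*Proof.* Let $\tilde{\mathcal A}$ be the layer of $\tilde G$. Then $\|\tilde{\mathcal A}\beta-\beta\|\le\epsilon/2$, and non-expansiveness gives $\|\tilde{\mathcal A}^2\beta-\beta\|\le\epsilon$. Hence $\|\beta-\tilde\beta\|\le\epsilon+(1-c_0\tau)\|\beta-\tilde\beta\|$. ∎

### 3.2 Contraction in the energy norm

Let $d\ge3$. For $f\in H^{1/2}(\Gamma)$, let $E_{\rm in}(f)$ and $E_{\rm out}(f)$ be the Dirichlet energies of its interior and decaying exterior harmonic extensions. We use the following standard facts for Lipschitz domains [19, 20]. The positive single-layer operator $\mathsf S:H^{-1/2}(\Gamma)\to H^{1/2}(\Gamma)$ is an isomorphism, and $(\varphi,\varphi')_*=\langle\varphi,\mathsf S\varphi'\rangle$ is an equivalent inner product on $H^{-1/2}(\Gamma)$. The $L^2$-adjoint $T^*$ extends to a bounded self-adjoint operator for this product, and
$$
(\varphi,\varphi)_*=E_{\rm in}(\mathsf S\varphi)+E_{\rm out}(\mathsf S\varphi),\qquad(T^*\varphi,\varphi)_*=E_{\rm in}(\mathsf S\varphi).
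$$

**Corollary 3.4 (Neumann–Poincaré spectrum).** The spectrum of $P^*$ on $H^{-1/2}(\Gamma)$ lies in $[-1+c_0\tau,\,1]$, and
$$
E_{\rm in}(f)\le\frac2{c_0\tau}\,E_{\rm out}(f),\qquad f\in H^{1/2}(\Gamma).
$$

*Proof.* We use Lax's symmetrization argument [21]. For bounded $\varphi$, the function $\mathsf S\varphi$ is bounded, so
$$
\big((T^*)^{2m}\varphi,\varphi\big)_*=\int_\Gamma\varphi\;T^{2m}\mathsf S\varphi\,d\sigma\le C_\varphi(1-c_0\tau)^m .
$$
The spectral measure of $\varphi$ is therefore supported in $[0,\sqrt{1-c_0\tau}\,]$. Bounded functions are dense, so $0\le T^*\le1-c_0\tau/2$. Both claims follow. ∎

## 4 Solving high-dimensional elliptic PDEs with Fredholm networks

Let $d\ge3$ and $\lambda\ge0$. For continuous $g$ and bounded Borel $F$, let $u=\mathcal S(g,F)\in C(\overline\Omega)$ be the distributional solution of
$$
\lambda u-\Delta u=F\ \text{ in }\Omega,\qquad u=g\ \text{ on }\Gamma .
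$$
Sources are extended by zero outside $\Omega$. Let $\Phi$ be the positive decaying fundamental solution of $\lambda-\Delta$, and put
$$
q(r)=-|S^{d-1}|r^{d-1}\Phi'(r)=1-\lambda\int_{|y|<r}\Phi\in(0,1],\qquad \gamma=\int_{|y|<D}\Phi\le\frac{D^2}{2(d-2)} .
$$
If $U$ has density $\gamma^{-1}\Phi\mathbf 1_{\{|y|<D\}}$, the volume potential on $\overline\Omega$ is $\mathcal VF(z)=\gamma\,\mathbb EF(z+U)$.

The double-layer operators $Q_\lambda$ and $P_\lambda$ are obtained by inserting the factor $q(\text{length of the step})$ in the expectations of Definition 2.1. Since $q$ is continuous and $q(0)=1$, relation (3) holds for them by the same argument. Theorem 3.2(2) applies to $T_\lambda=\frac12(I-P_\lambda)$.

### 4.1 Linear equations

We place the nodes along random chords, as in the walk on boundary [13, 14]. The singular kernel is then absorbed into the law of the nodes.

**Definition 4.1 (Chord-based Potential Fredholm NN).** Draw independent copies $Z_1,\dots,Z_M$ of $Z$ and $U_0,\dots,U_M$ of $U$. For an input $z\in\Omega$, put $X_0=z$ and
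$$
X_j=Y(X_{j-1},Z_j),\qquad q_j=q(|X_j-X_{j-1}|),\qquad f_j=g(X_j)-\gamma F(X_j+U_j).
$$
The $M$ hidden layers are given by $\hat\beta^{(0)}=0$ and
$$
\hat\beta^{(m+1)}_j=f_j+\tfrac12\hat\beta^{(m)}_j-\tfrac12q_{j+1}\hat\beta^{(m)}_{j+1},\qquad1\le j\le M,
$$
with the last term omitted for $j=M$. The output is $\gamma F(z+U_0)+q_1\hat\beta^{(M)}_1$. We write $\hat{\mathcal S}_{M,N}(g,F)(z)$ for the average of $N$ independent copies.

All hidden weights lie in $[-\frac12,\frac12]$, and the same draws serve all inputs $z,g,F$. For a bounded, jointly measurable random function $F$, set
$$
[F]=\sup_{z\in\Omega}\big(\mathbb E|F(z)|^2\big)^{1/2}.
$$
For deterministic $F$ this is $\|F\|$.

**Theorem 4.2 (Dimension-free approximation of the solution operator).** If $F$ is deterministic, or independent of the draws of the network, then
$$
\big[\hat{\mathcal S}_{M,N}(g,F)-\mathcal S(g,F)\big]\le\Big((1-c_0\tau)^{\lfloor M/2\rfloor}+\frac{M+1}{\sqrt N}\Big)\big(\|g\|+\gamma[F]\big).
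$$
For $0<\delta\le1$, the first factor can be made at most $\delta$ with depth $O(\tau^{-1}\log\frac2\delta)$ and with $O(\tau^{-3}\delta^{-2}\log^3\frac2\delta)$ boundary nodes. The implied constants are universal.

*Proof.* Put $f=g-\mathcal VF$ on $\Gamma$, $\beta_M=\sum_{m<M}T_\lambda^mf$, and $u_M=\mathcal VF+Q_\lambda\beta_M$. By (3), $u-u_M$ solves the homogeneous equation with boundary values
$$
f-(I-T_\lambda)\beta_M=T_\lambda^Mf .
$$
By the maximum principle, $(u-u_M)(z)$ is the integral of $f$ against a deterministic signed measure of total variation at most $\|T_\lambda^M\|$. Theorem 3.2(2) and Minkowski's inequality give the first term.

Unrolling the layers, the output of one copy is
$$
\gamma F(z+U_0)+\sum_{m<M}2^{-m}\sum_{i=0}^m(-1)^i\binom mi\,q_1\cdots q_{i+1}\,f_{i+1}.
$$
Its expectation given $F$ is $u_M(z)$. Conditioning instead on the draws shows that its $L^2$ norm is at most $(M+1)(\|g\|+\gamma[F])$. The $N$ copies are independent given $F$, which gives the second term.

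Finally, take $M=2\lceil\log(2/\delta)/(c_0\tau)\rceil$ and $N=\lceil4(M+1)^2/\delta^2\rceil$. ∎

The estimate is uniform up to the boundary, and it involves no modulus of continuity of the data.

### 4.2 Semi-linear equations

Consider the problem studied in [1] for $d=2$:
$$
\Delta u=\psi(u(x),x)\ \text{ in }\Omega,\qquad u=g\ \text{ on }\Gamma. \tag{13}
$$
Assume that $\psi$ is Borel, non-decreasing and $\lambda$-Lipschitz in $u$, and that $\psi(0,\cdot)$ is bounded. The $\tanh$ non-linearity used in [1] is of this type. By a *query* we mean an evaluation of $Y$, $g$ or $\psi$, or a membership test for $\Omega$.

**Theorem 4.3 (Semi-linear equations without the curse of dimensionality).** Let $\tau\ge\tau_0>0$ and $\lambda D^2/(2(d-2))\le\Lambda$, and put
$$
\Theta=\|g\|+\frac{D^2}{2(d-2)}\|\psi(0,\cdot)\| .
$$
Then (13) has a unique solution $u\in C(\overline\Omega)$. For every $\epsilon\in(0,1)$, sums and compositions of $\psi$ and the networks of Definition 4.1 produce a random function $\hat u$ with $[\hat u-u]\le\epsilon\Theta$. Evaluating $\hat u$ at a point takes at most $C\epsilon^{-p}$ queries, where $C$ and $p$ depend only on $\tau_0$ and $\Lambda$.

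*Proof.* Put $\Psi(u)(x)=\lambda u(x)-\psi(u(x),x)$. This map is pointwise $\lambda$-Lipschitz, and (13) reads $u=\mathcal S(g,\Psi(u))$.

The operator $\mathcal S(0,\cdot)$ has a non-negative kernel, dominated by that of $\mathcal V$. Let $\zeta$ be the exit time from $\Omega$ of the diffusion with generator $\Delta$, so that $\mathbb E\zeta\le D^2/(2d)$. By Jensen's inequality,
$$
\lambda\,\mathcal S(0,1)=1-\mathbb Ee^{-\lambda\zeta}\le\rho:=1-e^{-\Lambda}.
$$
So $u\mapsto\mathcal S(g,\Psi(u))$ is a $\rho$-contraction, both for $\|\cdot\|$ and for $[\,\cdot\,]$. Its fixed point satisfies $\|u\|\le\Theta/(1-\rho)$.

We now use multilevel Picard telescoping [18]. Set
$$
r=\frac{1+\rho}2,\qquad\delta=\frac{1-\rho/r}{1+3\Lambda},\qquad\delta_j=\delta\,(r/2)^j .
$$
For $0\le l<n$, let $\hat{\mathcal S}^{n,l}$ be independent networks of accuracy $\delta_{n-l}$, as in Theorem 4.2. Define $\hat u_0=0$ and
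$$
\hat u_n=\hat{\mathcal S}^{n,0}(g,\Psi(0))+\sum_{l=1}^{n-1}\hat{\mathcal S}^{n,l}\big(0,\Psi(\hat u_l)-\Psi(\hat u_{l-1})\big).
$$
Each source is independent of the network applied to it. If the networks are replaced by $\mathcal S$, the right side telescopes to $\mathcal S(g,\Psi(\hat u_{n-1}))$. Hence $e_n=[\hat u_n-u]$ satisfies
$$
e_n\le\rho e_{n-1}+\delta_n\Theta+\Lambda\sum_{l=1}^{n-1}\delta_{n-l}(e_l+e_{l-1}).
$$
Since $1+1/r\le3$ and $\rho/r+\delta(1+3\Lambda)=1$, induction gives $e_n\le r^n\Theta/(1-\rho)$.

A network of accuracy $\delta_j$ has $O(\tau_0^{-3}\delta_j^{-3})$ nodes. The number $C_n$ of queries for one evaluation of $\hat u_n$ therefore satisfies
$$
C_n\le\sum_{l=0}^{n-1}L^{n-l}(1+C_l+C_{l-1}),\qquad C_0=C_{-1}=0,
$$
for some $L=L(\tau_0,\Lambda)\ge1$. Induction gives $C_n\le(4L)^n$. It remains to take the least $n$ with $r^n\le(1-\rho)\epsilon$. ∎

## 5 Examples

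**Example 5.1 (Balls).** For the unit ball, $x+h\nu$ is at distance $3$ from the centre. By (1),
$$
\tau\ge1-\tfrac2\pi\arcsin\tfrac13>\tfrac34 .
$$
In contrast, $P$ multiplies linear functions by $1-2/d$, so the undamped iteration is slow even modulo constants.

The ball also shows why the nodes in Definition 4.1 depend on the input. With $N$ fixed nodes $y_i$ and equal surface weights, the quadrature for $Q1(z)=1$ is
$$
\frac1N\sum_i\frac{1-z\cdot y_i}{|z-y_i|^{d}} .
$$
Let $|z|=\frac12$. Outside a fraction $Ne^{-d/128}$ of this sphere, $z\cdot y_i\le\frac1{16}$ for all $i$. There the quadrature is at most $\frac32(8/9)^{d/2}$. This rule therefore needs exponentially many nodes.

**Example 5.2 (Products and cubes).** If each factor has dimension at least two, then
$$
\tau(\Omega_1\times\dots\times\Omega_n)\ge\min\{\tfrac12,\tau(\Omega_1),\dots,\tau(\Omega_n)\}.
$$
Indeed, if two components of $x$ are boundary points, then $b(h)\ge a(x)\ge\frac12$ by (1). Otherwise, $\nu$ and the normal chord belong to a single factor $\Omega_i$. A line meeting the product then projects to a line meeting $\Omega_i$, so $b(h)\ge\tau(\Omega_i)$.

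In particular, the contraction constant for $n$ particles in a fixed convex container does not depend on $n$. The cube $(0,1)^d$ is a product of squares and at most one three-dimensional cube, so $\tau\ge1/(4\sqrt3)$. For $d\ge3$ it also has $D^2/(2(d-2))\le\frac32$. All constants in Theorems 3.2, 4.2 and 4.3 are therefore independent of $d$ on the unit cube.

At a vertex $x$ of the cube, $a(x)=1-2^{1-d}$, while the chain started at another vertex almost surely never visits $x$. So the norm of $P^m$ modulo constants is at least $(1-2^{1-d})^m$. Averaging reduces the depth needed to halve the error from at least order $2^d$ to a constant.

**Example 5.3 (Regular simplices).** Distinct facet normals satisfy $\nu\cdot\nu'=-1/d$. At a point lying on two facets, (1) gives $b(h)\ge a(x)>\frac12$. Otherwise, the normal chord from $x=0$ ends on a facet with normal $\nu'$. For $y\in\Omega$ we then have
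$$
(y-h\nu)\cdot\nu<-h,\qquad(y-h\nu)\cdot\nu'<2h/d .
$$
Applying (1) to the unit vectors $\nu$ and $\nu'+\frac2d\nu$ gives $\tau\ge\frac1\pi\arccos\frac1d\ge\frac13$.

**Example 5.4 (Thin wedges).** Intersect the unit ball with a wedge of angle $\theta<\pi/2$ whose edge passes through the centre. Then $D\le2$ and $w\ge\sin(\theta/2)\ge\theta/\pi$. Let $x$ tend to the centre along a ray in the interior of a flat face. After rescaling, $b(h)$ tends to its value for the infinite wedge, which is $\theta/\pi$. Hence
$$
\frac w{4D}\le\tau\le\frac{2w}D .
$$
By Theorem 3.2, the bound $\|(I+P)^{-1}\|=O(D/w)$ is sharp in every dimension.

## 6 Conclusions & Discussion

On convex domains, one solid angle determines both the conditioning of the double-layer equation and the depth a Fredholm network needs to halve its worst-case error, up to universal constants. The contraction survives every admissible learned kernel and non-linearity. With nodes placed along chords, the two obstacles raised in [1] are removed on these domains: the singular kernel is never evaluated, and the number of nodes does not grow with $d$.

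The results have limits. A query acts on vectors in $\mathbb R^d$, so its arithmetic cost still grows with $d$; a chord costs $O(d)$ operations for a ball or a cube. The network errors are root mean square errors at each point, and the exponent $p$ in Theorem 4.3 is large. We make no claim about the convergence of training. Finally, convexity is essential to the proof, because it makes $P$ a Markov kernel. It remains open which non-convex domains admit a dimension-free bound.
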